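# Too Symmetric to Learn: The Price of Anonymous Features in Tabular Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular foundation models learn from a table in context, and the order of its columns should not matter. Some architectures enforce this in every layer. Others attach identifiers to the features, so that distinct rows do not collapse to one representation. This raises a basic question: *can an equivariant network with anonymous features learn from as few examples as an unrestricted learner?* We show that it cannot. We construct a permutation-invariant partial concept class of VC dimension 3 on $F$ features for which every such network with one state per cell needs $\Omega(F^{1/8})$ examples, at any depth and width. We then determine, to within one, the tensor order that removes this obstruction. Networks with states on $k$-tuples of rows learn all invariant classes of VC dimension $d$ from a number of examples independent of $F$ if $k\ge d+1$, and fail to do so if $k\le d-2$. Finally, we show that the loss at first order is never worse than polynomial in $F$, and that a number of random bits per feature independent of $F$ eliminates it.

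## 1 Introduction

An in-context learner for tables must handle features that it has never seen, in an arbitrary order. A natural design treats all columns identically and lets each be recognized by its contents. Qu et al. (2025) observed that this can cause *representation collapse*: when columns look alike, different rows receive the same embedding. TabICL therefore uses positional encodings, and TabPFNv2 uses random feature identifiers (Hollmann et al., 2025). Mitra uses neither (Zhang et al., 2025). Biloš et al. (2026) find no collapse in it, and recommend invariance by architecture.

Existing theory does not decide between these positions. The collapse bound of Biloš et al. concerns row representations that are invariant to permuting a row's own entries. It does not apply to networks that tell columns apart using the rest of the context. Conversely, Finkelshtein et al. (2025) prove that networks with row, feature and label symmetry are universal outside an *exclusion set*, on which two column sums or two row sums coincide. Discrete data can lie in that set with probability one. We therefore pose the design question as one of sample complexity: *what is the statistical price of anonymous features?*

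**Contributions.** Our starting point is the mechanism behind the theorem of Finkelshtein et al. A sum along one axis of the table is appended to every slice as an *anchor*. Distinct anchors force separately encoded slices into a common coordinate system. We determine what this mechanism achieves when no genericity is assumed and the rows are i.i.d. from an arbitrary distribution.

- **A collapse that survives sampling.** We construct tasks on which no anchor computable at low order carries information about a masked label (Section 4.1).
- **The necessary order is the VC dimension, to within one.** Order $d+1$ suffices for sample complexity independent of $F$, and order $d-2$ does not (Section 4.2).
- **A recipe at first order.** Sampling noise turns column histograms into anchors after polynomially many rows. Short random identifiers provide anchors at the optimal sample size (Section 5).

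| Network | Examples for error $\varepsilon\le 1/5$ at VC dimension $d$ |
|---|---|
| Order $k\le d-2$ | $\Omega(F^{1/(2k+6)})$ for some class |
| Order $d+1$ | $\tilde O(4^d/\varepsilon)$ for every class |
| Order $3d$ | $\tilde O(d/\varepsilon)$ for every class |
| Order 1 | $O(d/\varepsilon+F^4/\varepsilon^2)$ for every class |
| Order 1, with $O(\log(d/\varepsilon))$ random bits per feature | $O(d/\varepsilon)$ for every class |

## 2 Background: Tables, Concepts, and Equivariance

**Tables and types.** Let $\Sigma$ be a finite alphabet. A table consists of a matrix $X\in\Sigma^{N\times F}$ with rows $x_1,\dots,x_N$, together with observed labels $\tilde y\in\{+,-,?\}^N$. The symbol $?$ marks a masked row. The *type* of a tuple of rows is the multiset of columns of the matrix they form. Two tuples have the same type exactly when they differ by a feature permutation $\sigma\in S_F$.

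**Concept classes.** A *partial concept* is a map $h:\Sigma^F\to\{+1,-1,\star\}$, where $\star$ means undefined (Alon et al., 2021). Partial concepts express promises about the data, such as a margin. The *trace* of a class $\mathcal H$ on $s$ rows is
$$\mathcal H[x_1,\dots,x_s]=\{(h(x_1),\dots,h(x_s)):h\in\mathcal H\}\cap\{\pm1\}^s .$$
The VC dimension is the largest $s$ for which some trace equals $\{\pm1\}^s$. We always take $d\ge1$. A distribution on $\Sigma^F\times\{\pm1\}$ is *realizable* if some $h\in\mathcal H$ gives the correct label on its whole support.

The class is *invariant* if it is closed under $S_F$. In that case the trace of a tuple depends only on its type.

**Networks of order $k$.** Such a network keeps a state for every $\mathbf i\in[N]^k$ and $j\in[F]$. The initial state $z^{(0)}(\mathbf i,j)$ consists of the entries $X_{i_1j},\dots,X_{i_kj}$, the observed labels of these rows, and the pattern of equalities among $i_1,\dots,i_k$. A layer applies an arbitrary function to three inputs:

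1. *Slot permutations:* the list of states $z^{(\ell)}(\mathbf i\circ\tau,j)$ for $\tau\in S_k$.
2. *Pooling over rows:* for each slot $a\in[k]$, the multiset of states obtained by replacing $i_a$ with every row in turn.
3. *Pooling over features:* the multiset $\{\!\!\{z^{(\ell)}(\mathbf i,j'):j'\in[F]\}\!\!\}$.

The prediction for row $i$ is an arbitrary function of the multiset of final states at $((i,\dots,i),j)$, $j\in[F]$. All these functions may depend on $N$, $F$ and $\mathcal H$. Higher orders emulate lower ones by ignoring slots.

Order 1 contains exchangeable matrix layers (Hartford et al., 2018), the triple-symmetry networks of Finkelshtein et al. with two labels, and row and column attention without identifiers. Label slots and summary tokens can be stored as extra channels of the cells. Conversely, since there are finitely many inputs, every network above is realized exactly by one-hot encodings, sum pooling and ReLU MLPs (cf. Zaheer et al., 2017).

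**Learning in context.** We draw $N=n+1$ examples i.i.d. and mask the last label. The *error* is the probability of mispredicting it. Let $m_k(\mathcal H,\varepsilon)$ be the least $n$ for which some order-$k$ network has error at most $\varepsilon$ on every realizable distribution. Unrestricted learners attain the optimal rate $O(d/N)$ (Haussler et al., 1994; Alon et al., 2021).

## 3 Related Work

**Equivariant networks on tables.** Aligning slices through a shared sum goes back to Maron et al. (2020). Finkelshtein et al. (2025) extend it to three symmetries and formulate prediction as label inpainting. These are approximation theorems away from an exclusion set, and they do not address sample complexity. Column histograms have also served as signatures in database matching (Bakirtas and Erkip, 2022).

**The cost of symmetry in learning.** Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022) prove lower bounds for equivariant algorithms, which must learn the whole orbit of a target. That argument gives nothing here. Our classes are already closed under the group, and an exactly invariant learner attains the optimal rate. Bhattacharyya (2026) transfers PAC guarantees to symmetric circuits, assuming that the target is invariant under color refinement.

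**Color refinement and randomness.** Cai et al. (1992) give worst-case graphs that defeat any fixed level of the Weisfeiler–Leman hierarchy. Random graphs, in contrast, are identified by color refinement (Babai et al., 1980; see also Rybicki et al., 2026), and random node features restore universality (Abboud et al., 2021). A PAC lower bound must survive the randomness of the sample, which a worst-case pair of inputs need not do.

## 4 The Order Needed to Learn With Anonymous Features

### 4.1 A Collapse That Survives Sampling

**Theorem 4.1.** *Let $k\ge1$, $d=k+2$ and $|\Sigma|=d+2$. Suppose that*
$$M:=\big\lfloor (F/(d+2))^{1/(d+1)}\big\rfloor\ge d+2 .$$
*There are an invariant class $\mathcal H$ of VC dimension $d$ and a prior over realizable distributions with the following property. Draw a distribution from the prior, sample $N$ rows from it, and mask any fixed set of rows. Then every network of order $k$ mispredicts each masked label with probability at least*
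$$\frac12\Big(1-\frac{N^2}{2M}\Big).$$
*In particular, $m_k(\mathcal H,1/5)\ge\sqrt M-1=\Omega(F^{1/(2k+6)})$.*

The proof is in Appendix A. For each set of $d+1$ individuals, the table records whether all of them are positive. This bit is stored in the difference between the even and odd arrangements of $d+1$ symbols. Viewing the $d+1$ rows together reveals the bit. Pooling treats two of them alike, and the two parities then cancel. The cancellation holds in every sample of distinct individuals, so sampling noise does not disturb it.

Because the bound holds on average over a prior, it also applies to a network pretrained on that very prior.

### 4.2 A Learning Theorem Above the VC Dimension

**Theorem 4.2.** *Let $\mathcal H$ be invariant with VC dimension at most $d$, and let $n\ge2$. On every realizable distribution,*

1. *some network of order $d+1$ has error $O(d\,4^d\log^2 n/n)$;*
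2. *some network of order $3d$ has error $O(d\log^2 n/n)$.*

*The networks do not depend on the distribution, and the implied constants are absolute.*

The proof is in Appendix B. One pooling over features gives the type of each tuple of rows, and hence its trace. On $d+1$ rows the trace must omit a labeling, which yields a weak prediction. We boost these predictions using only sums over tuples, so the network never has to single out a row or a column.

Let $k^*(d)$ be the least order $k$ such that, for every $\varepsilon>0$, $m_k(\mathcal H,\varepsilon)$ is bounded over all $F$, all $\Sigma$ and all invariant classes of VC dimension at most $d$. The two theorems give our main result.

**Corollary 4.3.** *For every $d\ge1$,*
$$d-1\le k^*(d)\le d+1 .$$
*If pooling over rows is restricted to labeled rows, as under the usual attention mask, then $d\le k^*(d)\le d+1$.*

The masked case is verified in Appendix A, step (5).

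**Relations to the literature.** Hiding information in a parity is the idea of Cai et al. (1992). Maron et al. (2019) use the alternating group to force high tensor order. What is new in Theorem 4.1 is a construction that is closed under sampling and has constant VC dimension. Theorem 4.2 adapts the boosting of one-inclusion predictors by Alon et al. (2021), and weak learning from very few examples is studied by Helmbold and Warmuth (1995). Our contribution there is to carry out the whole procedure equivariantly at order $d+1$.

## 5 A Recipe for First-Order Learners

Order $k$ costs $N^kF$ states, so first order is the practical case. We give two ways of supplying it with anchors. Both are proved in Appendix C.

**How many rows make the columns identify themselves?** Two columns that often differ are unlikely to have exactly the same histogram, even if their distributions are identical. Two columns that rarely differ may be confused, but this affects few rows. Balancing these cases replaces the exclusion set by an error term that is uniform over all distributions.

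**Theorem 5.1.** *For every invariant class of VC dimension at most $d$, a three-layer network of order 1 has error at most*
$$\frac{2d}{N}+\frac{\sqrt2\,F^2}{\sqrt N}$$
*on every realizable distribution.*

Together with Theorem 4.1, this determines the nature of the price.

**Corollary 5.2.** *For fixed $d\ge3$ and $\varepsilon\le1/5$, the worst-case sample complexity of first-order networks lies between $\Omega(F^{1/8})$ and $O(F^4)$. That of unrestricted learners is $O(1)$.*

**How long must identifiers be?** Suppose that each feature carries a $b$-bit identifier, which is appended to the initial states of its column. The identifiers need not separate the features. It is enough that they separate the rows, which can then serve as anchors for the columns.

**Proposition 5.3.**

1. *With independent uniform identifiers, a first-order network has error at most $2d/N+N2^{-b}$ for any given invariant class of VC dimension at most $d$. Thus $b=\lceil2\log_2N\rceil$ gives error at most $(2d+1)/N$, for every $F$.*
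2. *With identifiers that are a fixed function of the column index, Theorem 4.1 remains true with $F/2^b$ in place of $F$ in the definition of $M$.*

## 6 Conclusion

Layerwise equivariance with anonymous features has a statistical price that invariance itself does not have. At first order the worst-case price is polynomial in the number of features. It disappears when the order exceeds the VC dimension, or when the features receive a few random bits.

Several questions remain. We locate $k^*(d)$ to within one, and the first-order exponent only between $1/8$ and $4$. The lower bound uses partial concepts, a non-binary alphabet and states with a single feature index. We do not know whether any of these restrictions can be dropped. The upper bounds concern what networks can represent, and they give no guarantee on width, numerical precision or training. Our results are worst-case, and are compatible with the absence of collapse on current benchmarks.

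## Appendix A: Proof of Theorem 4.1

**Proof strategy.** We describe a table by the multiset of its columns. It is a fully symmetric table plus an alternating correction for each set of $d+1$ positive individuals. These corrections keep the VC dimension small, and they vanish under every statistic that the network can compute.

**(1) The tables.** Put $r=d+1=k+3$, $\Sigma=\{0,\dots,r\}$ and $\Omega=[M]$. For an $r$-set $T=\{t_1<\dots<t_r\}\subseteq\Omega$ and a permutation $\pi$ of $\{0,\dots,r\}$, define the column $c_{T,\pi}\in\Sigma^\Omega$ by
$$c_{T,\pi}(t_a)=\pi(a)\quad(1\le a\le r),\qquad c_{T,\pi}(\omega)=0\quad(\omega\notin T).$$
There are $F_0=\binom Mr(r+1)!\le(r+1)M^r\le F$ pairs $(T,\pi)$. Identifying multisets with integer measures, we define for $A\subseteq\Omega$
$$\nu_0=\sum_{T,\pi}\delta_{c_{T,\pi}}+(F-F_0)\,\delta_{\mathbf 0},\qquad \lambda_T=\sum_\pi\operatorname{sgn}(\pi)\,\delta_{c_{T,\pi}},\qquad \nu_A=\nu_0+\sum_{T\subseteq A}\lambda_T .$$

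For fixed $T$, the columns $c_{T,\pi}$ list every injection $T\to\Sigma$ exactly once. Hence $\nu_0$ is invariant under all permutations of $\Omega$. In $\nu_A$, each pair $(T,\pi)$ has coefficient $1$ or $1+\operatorname{sgn}\pi$. Hence $\nu_A$ is a multiset of exactly $F$ columns.

List these columns in any order, and let $x^A_\omega\in\Sigma^F$ be the row indexed by $\omega$. The rows are distinct: if $T$ contains $\omega$ but not $\omega'$, then the column $c_{T,\mathrm{id}}$ separates them. We write $\Phi_*$ for the pushforward of a measure under a map $\Phi$.

**Lemma A.1.** *Let $\Phi$ be any function on $\Sigma^\Omega$. Then $\Phi_*\lambda_T=0$ in each of two cases:*

*(a) $\Phi(c)$ does not depend on $c(t)$ for some $t\in T$;*

*(b) $\Phi$ is unchanged by exchanging the coordinates $t,t'$, for some distinct $t,t'\in T$.*

*Proof.* In case (a), with $t=t_a$, pair $\pi$ with $\pi\circ(0\ a)$. The two columns differ only at $t$. In case (b), with $t=t_a$ and $t'=t_{a'}$, pair $\pi$ with $\pi\circ(a\ a')$. In both cases the paired columns have the same image under $\Phi$ and opposite signs. ∎

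**(2) The class.** For $\sigma\in S_F$, let $h_{A,\sigma}$ map $\sigma x^A_\omega$ to $+1$ if $\omega\in A$ and to $-1$ otherwise. It is undefined on all other rows. The class $\mathcal H=\{h_{A,\sigma}\}_{A,\sigma}$ is invariant.

Take $r$ distinct individuals forming a set $T$, and let $\Phi$ list their entries. The type of their rows is $\Phi_*\nu_A$. Lemma A.1(a) removes every $\lambda_{T'}$ with $T'\ne T$, so
$$\Phi_*\nu_A=\Phi_*\nu_0+\mathbb 1[T\subseteq A]\,\Phi_*\lambda_T .$$
The first term is the same for all tuples of $r$ distinct individuals. Also $\Phi_*\lambda_T\neq0$, because $\pi(1),\dots,\pi(r)$ determine $\pi$.

Thus, for $r$ distinct rows in the domain of a concept, their type determines whether all their labels are positive. No $r$ rows can therefore be shattered. On the other hand, by Lemma A.1(a), the type of any $d$ fixed individuals does not depend on $A$. Their rows therefore admit all $2^d$ labelings, and the VC dimension is exactly $d$.

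The prior chooses $A$ uniformly among the subsets of $\Omega$. An example is $(x^A_\omega,h_{A,\mathrm{id}}(x^A_\omega))$ with $\omega$ uniform in $\Omega$.

**(3) The collapse.** Suppose that the sampled individuals $\omega_1,\dots,\omega_N$ are distinct. Let $\mathbf n=(n_+,n_-,n_?)$ count the observed labels. Define the *color* $\chi(\mathbf i,j)$ to be the initial state $z^{(0)}(\mathbf i,j)$ together with three histograms of column $j$, taken over the rows labeled $+$, $-$ and $?$.

We claim that
$$z^{(\ell)}(\mathbf i,j)=\Psi_{\ell,\mathbf n}\big(\chi(\mathbf i,j)\big) \tag{1}$$
for functions $\Psi_{\ell,\mathbf n}$ that depend on neither $A$ nor the sample. This is clear for $\ell=0$. For the induction step, it suffices to show that $\chi(\mathbf i,j)$ and $\mathbf n$ determine the colors entering each of the three inputs of a layer.

*Slot permutations.* These only rearrange the initial state.

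*Pooling over rows.* Replace the row in slot $a$ by $i'$. If $i'$ occupies another slot, the resulting color can be read from $\chi(\mathbf i,j)$. Otherwise it is determined by $\chi(\mathbf i,j)$ and the pair $(X_{i'j},\tilde y_{i'})$. The number of such rows with a given pair is a histogram entry, minus the number of distinct rows in the other slots with that pair. Both numbers can be read from $\chi(\mathbf i,j)$.

*Pooling over features.* For fixed $\mathbf i$, the color is a function $\Phi_{\mathbf i}$ of the column in $\Sigma^\Omega$. The multiset of colors over $j$ is thus $(\Phi_{\mathbf i})_*\nu_A$. Consider any $T\subseteq A$.

- If some member of $T$ was not sampled, Lemma A.1(a) applies.
- Otherwise at least $r-k=3$ members of $T$ occupy rows outside $\mathbf i$. They are positive, so each has observed label $+$ or $?$. Two of them have the same observed label. Exchanging their entries preserves the initial state and all three histograms, so Lemma A.1(b) applies.

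It follows that
$$(\Phi_{\mathbf i})_*\nu_A=(\Phi_{\mathbf i})_*\nu_0. \tag{2}$$
Since $\nu_0$ is invariant under permutations of $\Omega$, the right side depends only on $\mathbf n$ and on the labels and equality pattern of $\mathbf i$. This proves (1).

**(4) The error.** Apply (1) and (2) at $\mathbf i=(i,\dots,i)$ for a masked row $i$. The prediction is then a function of $\mathbf n$ alone. Given distinct individuals, their labels are independent fair signs, so the prediction is wrong with probability $1/2$. The individuals are distinct with probability at least $1-N^2/(2M)$, which gives the stated bound. For $N\le\sqrt M$ it is at least $1/4$. ∎

**(5) The attention mask.** Suppose that pooling over rows uses only labeled rows. Run the construction with $r=k+2$, and drop the histogram of masked rows from the color. The argument for pooling over rows is unchanged.

For (2), consider $T\subseteq A$. If some member of $T$ is neither a labeled row nor a row of $\mathbf i$, case (a) applies. Otherwise at least two members lie outside $\mathbf i$. Both are labeled $+$, so case (b) applies. Order $k$ therefore fails already at VC dimension $k+1$. The networks of Appendix B sum only over labeled rows, so the upper bound persists. ∎

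## Appendix B: Proof of Theorem 4.2

**Proof strategy.** We obtain a symmetric weak predictor from the trace of a few rows, boost it by pooling, and bound the error by a compression argument.

**(1) Symmetric local votes.** The following is the fractional orientation argument of Haussler et al. (1994), with a canonical choice of orientation. We write $y_{-a}$ for $y$ with coordinate $a$ deleted.

**Lemma B.1.** *Fix $\rho>0$. Let $V\subseteq\{\pm1\}^s$ be such that every $B\subseteq V$ spans at most $\rho|B|$ edges of the cube. There are votes $g_a(V;y_{-a})\in[-1,1]$ with*
$$\sum_{a=1}^s y_a\,g_a(V;y_{-a})\ge s-2\rho\qquad\text{for all }y\in V .$$
*The votes can be chosen to commute with permutations of the $s$ coordinates.*

*Proof.* Split a unit load on each edge of $V$ between its two endpoints. Every set $E$ of edges touches at least $|E|/\rho$ vertices. By the max-flow min-cut theorem, there is a splitting in which each vertex receives at most $\rho$. These splittings form a compact convex set. Choose the one of least Euclidean norm. It is unique, and so it commutes with coordinate permutations.

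If only one completion $y$ of $y_{-a}$ lies in $V$, put $g_a=y_a$. If neither does, put $g_a=0$. If both do, define $g_a$ by $y_ag_a=1-2w$, where $w$ is the share of that edge given to $y$. The two completions yield the same value of $g_a$, since their shares sum to one. Summing over $a$ proves the inequality. ∎

We apply the lemma to traces of $\mathcal H$, in two ways.

- **Any $s$.** A subset $B$ of the cube with VC dimension at most $d$ spans at most $d|B|$ edges (Haussler et al., 1994). We may therefore take $\rho=d$.
- **$s=d+1$.** Every trace is a proper subset of the cube. The cube is $s$-edge-connected, so at least $s$ edges leave any nonempty $B\subseteq V$. Hence $B$ spans at most $(s|B|-s)/2$ edges, and we may take $\rho=\frac s2(1-2^{-s})$.

Put $\gamma=1-2\rho/s$. We obtain $\gamma=1/3$ for $s=3d$, and $\gamma=2^{-(d+1)}$ for $s=d+1$. Fix either choice, and put $r=s-1$. For a tuple $\mathbf t\in[n]^r$ of labeled rows, define
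$$G_{\mathbf t}(x)=g_s\big(\mathcal H[x_{t_1},\dots,x_{t_r},x];\,y_{t_1},\dots,y_{t_r}\big).$$

Let $D$ be any distribution on $[n]$, and draw $t_1,\dots,t_r,i$ independently from $D$. By realizability, their labels lie in their trace. By symmetry, the $s$ terms in Lemma B.1 have equal expectations. Therefore
$$\mathbb E_{\mathbf t\sim D^r}\,\mathbb E_{i\sim D}\,\big[y_iG_{\mathbf t}(x_i)\big]\ge\gamma. \tag{3}$$

**(2) Boosting by pooling.** We use multiplicative weights (Freund and Schapire, 1997). Let $\eta=\gamma/2$, $L=\lceil8\gamma^{-2}\ln n\rceil$ and $S_0=0$. For $\ell=1,\dots,L$, set
$$w_\ell(i)=e^{-\eta y_iS_{\ell-1}(x_i)},\qquad D_\ell\propto w_\ell,\qquad S_\ell=S_{\ell-1}+\mathbb E_{\mathbf t\sim D_\ell^r}\,G_{\mathbf t}.$$
By (3) and Hoeffding's lemma, each round multiplies the total weight by at most $e^{-\eta\gamma+\eta^2/2}$. The initial total is $n$. Hence $f=S_L/L$ satisfies
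$$y_if(x_i)\ge\gamma-\frac\eta2-\frac{\ln n}{\eta L}\ge\frac\gamma2\qquad\text{for all }i\in[n]. \tag{4}$$

A network of order $s$ computes $f$ on every row, including the masked one. One pooling over features gives the type of each $s$-tuple. This gives $G_{\mathbf t}(x_i)$ at index $(\mathbf t,i)$ whenever $\mathbf t$ consists of labeled rows. We set this value to zero for other $\mathbf t$.

At the same index we maintain $S_{\ell-1}(x_i)$ and $w_\ell(i)$, giving the masked row weight zero. Slot permutations supply $w_\ell(t_1),\dots,w_\ell(t_r)$. Then $r$ poolings over rows compute $\sum_{\mathbf t}G_{\mathbf t}(x_i)\prod_aw_\ell(t_a)$, and one more computes the normalizer $\sum_iw_\ell(i)$. After $O(sL)$ layers the network outputs the sign of $f$.

**(3) Generalization.** We combine the sparsification of Schapire et al. (1998) with the counting argument of Littlestone and Warmuth (1986). Put
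$$u=\lceil32\gamma^{-2}\ln(4n)\rceil,\qquad \varepsilon=\frac{4(ur+1)\ln n}{n}.$$
We may assume $\varepsilon<1$, which implies $n\ge2ur$.

Fix a sample for which $p:=\Pr_{(x,y)}[yf(x)\le0]$ exceeds $\varepsilon$. The function $f$ is a convex combination of the $G_{\mathbf t}$. Draw $u$ of them independently from this combination, and let $\hat f$ be their average. At any fixed $x$, Hoeffding's inequality bounds the probability of a deviation of $\gamma/4$ in a given direction by $e^{-u\gamma^2/32}\le1/(4n)$. This has two consequences.

- By (4), with probability at least $3/4$ we have $y_i\hat f(x_i)>\gamma/4$ for all $i\in[n]$.
- By Markov's inequality, with probability at least $1/2$ we have $\Pr_{(x,y)}[yf(x)\le0,\ y\hat f(x)>\gamma/4]\le p/2$.

Some $\hat f$ has both properties. The event $\{y\hat f(x)\le\gamma/4\}$ then has probability greater than $\varepsilon/2$, yet contains no labeled example.

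The function $\hat f$ is determined by the examples at a sequence of $ur$ indices. For a fixed sequence, the remaining examples are independent of it, and there are at least $n-ur\ge n/2$ of them. A union bound over the sequences shows that $p>\varepsilon$ has probability at most
$$n^{ur}(1-\varepsilon/2)^{n/2}\le n^{ur}e^{-\varepsilon n/4}=1/n .$$
The error is thus at most $\varepsilon+1/n=O(r\gamma^{-2}\log^2n/n)$. Substituting the two choices of $(s,\gamma)$ proves the theorem. ∎

## Appendix C: Proofs of Theorem 5.1 and Proposition 5.3

**(1) Learning from a recovered subtable.** Let $R\subseteq[N]$ be a set of rows selected without using the labels, by a rule that commutes with row permutations. Suppose that the masked row knows whether it belongs to $R$. Suppose also that, if it does, it knows the subtable on $R$, with observed labels, up to row and feature permutations.

In that case it predicts the sign of its vote from Lemma B.1, applied with $\rho=d$ to the trace of the rows in $R$. This is well defined because the class is invariant and the votes commute with permutations. If it is not in $R$, it predicts $+1$.

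Imagine masking each row in turn. Lemma B.1 gives $\sum_{a\in R}(1-y_ag_a)\le2d$. Every term is nonnegative, and every mistake contributes at least one. Hence at most $2d$ rows of $R$ are mispredicted. By exchangeability,
$$\text{error}\le\frac{2d}N+\Pr[N\notin R]. \tag{5}$$

**(2) Proof of Theorem 5.1.** Let the anchor $\alpha_j$ be the histogram of column $j$ over all $N$ rows. Let $R$ consist of the rows $i$ for which $X_{ij}=X_{ij'}$ whenever $\alpha_j=\alpha_{j'}$. Fix a total order on histograms, and let $\sigma$ be any permutation that sorts the columns by their anchors.

The first layer gives each cell its anchor. The second gives each cell of row $i$ the multiset $\{\!\!\{(\alpha_j,X_{ij}):j\in[F]\}\!\!\}$. This determines whether $i\in R$. If so, it also determines $\sigma x_i$, since the order of tied columns does not matter in that row. The third layer collects the pairs $(\sigma x_i,\tilde y_i)$ for $i\in R$. Thus (5) applies, and
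$$\Pr[N\notin R]\le\sum_{j<j'}\Pr[X_{Nj}\ne X_{Nj'},\ \alpha_j=\alpha_{j'}].$$

Fix $j<j'$ with $q:=\Pr[X_{1j}\ne X_{1j'}]>0$. A uniformly random subset of $\Sigma$ separates two distinct symbols with probability $1/2$. Hence there is $B\subseteq\Sigma$ for which
$$\xi_i=\mathbb 1_B(X_{ij})-\mathbb 1_B(X_{ij'})$$
is nonzero with probability $q'\ge q/2$. Condition on row $N$. Equal anchors force $\xi_1+\dots+\xi_n=v$, where $v=-\xi_N\in\{-1,0,1\}$.

Now condition also on the number $m$ of nonzero terms among $\xi_1,\dots,\xi_n$. These terms are i.i.d. signs, each equal to $+1$ with some probability $\beta$. Their sum equals $v$ with probability zero if $m+v$ is odd, and otherwise with probability
$$\binom m{(m+v)/2}\beta^{(m+v)/2}(1-\beta)^{(m-v)/2}\le2\cdot2^{-m}\binom m{\lfloor m/2\rfloor}\le\frac2{\sqrt{m+1}} .$$
Here we used $\beta(1-\beta)\le1/4$ and $|v|\le1$.

Since $m\sim\mathrm{Bin}(n,q')$, we have $\mathbb E[1/(m+1)]\le1/(Nq')$. By Jensen's inequality,
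$$\Pr[X_{Nj}\ne X_{Nj'},\ \alpha_j=\alpha_{j'}]\le q\cdot\frac2{\sqrt{Nq'}}\le\frac{2\sqrt2}{\sqrt N}.$$
Summing over the $\binom F2$ pairs and using (5) completes the proof. ∎

**(3) Proof of Proposition 5.3, part 1.** Let $\iota_j$ be the identifier of column $j$. The first layer gives row $i$ the anchor
$$\kappa_i=\{\!\!\{(\iota_j,X_{ij}):j\in[F]\}\!\!\}.$$
Suppose that $X_{ij}\ne X_{i'j}$, and condition on all identifiers except $\iota_j$. Column $j$ contributes $\delta_{(\iota_j,X_{ij})}-\delta_{(\iota_j,X_{i'j})}$ to the signed measure $\kappa_i-\kappa_{i'}$. This contribution is an injective function of $\iota_j$, so $\Pr[\kappa_i=\kappa_{i'}]\le2^{-b}$.

Let $R$ consist of the rows whose anchor is shared only with identical rows. A union bound gives $\Pr[N\notin R]\le N2^{-b}$.

The second layer describes column $j$ by the multiset $\{\!\!\{(\kappa_i,X_{ij},\tilde y_i):i\in[N]\}\!\!\}$, and the third collects these descriptions over $j$. An anchor belongs to rows of $R$ exactly when every column is constant on the rows with that anchor, and the descriptions show this. They also give, for each such anchor, its entry in every column and the multiset of its observed labels. The subtable on $R$ is therefore known up to row and feature permutations, and (5) applies. ∎

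**(4) Proof of Proposition 5.3, part 2.** Some identifier is shared by at least $F/2^b$ columns. Place the construction of Appendix A in those columns, fill all other columns with zeros, and close the class under $S_F$. The zero columns add the same term to every type, so the VC dimension is unchanged.

Include the identifier in the color $\chi$. Pooling over rows is unaffected. In pooling over features, the columns of the construction satisfy (2). The other columns contribute a multiset determined by $\mathbf n$ and by the labels and equality pattern of $\mathbf i$. Steps (3) and (4) of Appendix A then apply unchanged. ∎
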